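# Limits of jackknife boundary correction with radial kernels near corners

Claude

*Autonomous unpublished manuscript*

**Abstract**

On an interval, a generalized jackknife combination of truncated symmetric kernels restores the interior rate of convergence at the endpoints. We determine how much of this survives in several dimensions for estimators that use the design only through Euclidean distances to the point of estimation. The design is random and uniform on a known domain, and the regression function has $p\ge2$ bounded derivatives. The error law may vary with location, subject to bounds on its second and fourth moments.

On every convex polygon, the minimax mean square error of such estimators at the worst point has order $(n\log n)^{-1/2}$, whatever $p$ may be. When the bound on the function and its higher derivatives is large enough, we find the exact constants for linear and for arbitrary estimators of this kind. On nonconvex polygons, and on cubes of dimension $d\ge3$, the order is $n^{-2/(d+2)}$, that of an uncorrected local average. On these cubes the optimal rate for integrated error is also lost when $p$ is large.

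*AMS classification:* Primary 62G08; secondary 62G20, 62C20

*Keywords:* Boundary; Convergence rate; Corner; Generalized jackknife; Minimax risk

## 1. Introduction

Suppose that we observe independent pairs
$$Y_i=m(X_i)+\varepsilon_i,\qquad i=1,\dots,n,$$
where $X_i$ is uniform on a known compact set $\Omega\subset\mathbb R^d$ of volume one. Fix an integer $p\ge2$ and constants $L,B,\sigma>0$ and $\kappa\ge4$. Let $\mathcal F$ consist of the functions $m\in C^p(\mathbb R^d)$ such that $|\nabla m|\le L$, while $m$ and its partial derivatives of orders $2,\dots,p$ are bounded by $B$. Let $\mathcal P$ be the set of laws of $(X,Y)$ with $m\in\mathcal F$ and
$$E(\varepsilon\mid X)=0,\qquad E(\varepsilon^2\mid X)\le\sigma^2,\qquad E(\varepsilon^4\mid X)\le\kappa\sigma^4 .$$

To estimate $m(t)$, put $R_i=|X_i-t|$. The cut-and-normalized estimator is
$$\hat m(t;h)=\frac{n^{-1}\sum_i K(R_i/h)Y_i}{\int_\Omega K(|x-t|/h)\,dx}.\tag{1.1}$$
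For an equally spaced design on an interval, Cha and Schucany (1998) combined two such estimators to obtain mean square error $O(n^{-4/5})$ up to the endpoints. Their boundary kernel is the restriction of an even function, so it ignores the side of $t$ on which an observation lies.

Call an estimator of $m(t)$ *radial* if it is a function of $(R_i,Y_i)_{i\le n}$. The function may depend on $t$, $\Omega$ and all the constants above. Call it *linear* if it equals $\sum_i w_i(R_1,\dots,R_n)Y_i$. Every jackknife combination of estimators (1.1), with any number of kernels and bandwidths, is linear and radial. Define
$$\mathrm{mse}_n=\sup_{t\in\Omega}\ \inf_{\hat m\ \mathrm{radial}}\ \sup_{\mathcal P}E\{\hat m-m(t)\}^2,$$
and define $\mathrm{mse}^{\rm lin}_n$ by restricting the infimum to linear radial estimators.

Our aim is to evaluate these quantities on polygons and cubes. There, kernels that use direction as well as distance attain the usual rate $n^{-2p/(2p+d)}$ of Stone (1980). Section 2 treats flat boundaries and gives two tools for lower bounds. Section 3 reviews earlier work and solves the problem for convex polygons (Theorem 1). Section 4 treats nonconvex polygons and cubes (Theorem 2) and integrated error (Theorem 3). Efficiencies are compared in Section 5, and the scope of the results is discussed in Section 6.

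## 2. Radial regression estimators

Fix $t$ and write $z=x-t$. Let $f(r)$ be the surface measure of $\Omega\cap\{|z|=r\}$, which is the density of $R=|X-t|$. Let $\bar g(r)$ be the mean of a function $g$ over this set. Then
$$E\{K(R)Y/f(R)\}=\int K(r)\bar m(r)\,dr\tag{2.1}$$
whenever $f>0$ on the support of $K$. Constants $c,C$ and order symbols are uniform in $t$ and over $\mathcal P$.

On a polygon or cube, (1.1) with the uniform kernel has bias at most $Lh$ and variance $O(1/(nh^d))$. Hence
$$\mathrm{mse}_n\le \mathrm{mse}_n^{\rm lin}\le Cn^{-2/(d+2)}.\tag{2.2}$$

The jackknife improves on this along a flat side. Let $d=2$, and suppose that within distance $h$ of $t$ the set $\Omega$ agrees with a half-plane whose edge is at distance $qh$ from $t$. Fix a small $q_0>0$.

If $q\ge q_0$, the uniform kernel of radius $q_0h$ has zero first moments. If $q<q_0$, take the cut-and-normalized uniform kernels of radii $h$ and $h/2$. Their tangential first moments vanish by symmetry. Their normal first moments are $hk(q)$ and $hk(2q)/2$, where $k$ is continuous and $k(0)>0$. So a combination with bounded coefficients summing to one has zero first moments. In both cases we obtain a linear radial estimator with mean square error
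$$O\{h^4+1/(nh^2)\}.\tag{2.3}$$

We turn to lower bounds. Suppose that the regression function is $g$ and that $\operatorname{var}(Y\mid R)\ge s^2$. Given the distances, a linear radial estimator has mean square error at least
$$\Big\{\sum_i w_i\bar g(R_i)-g(t)\Big\}^2+s^2\sum_i w_i^2 .$$
Minimizing over the weights and applying Jensen's inequality gives
$$E\{\hat m-g(t)\}^2\ge\frac{g(t)^2}{1+nE\bar g(R)^2/s^2}.\tag{2.4}$$

For arbitrary radial estimators we use the standard device of two-valued responses. If $|m|\le\sigma$, let $P_m$ be the law with $Y=\pm\sigma$ and $E(Y\mid X)=m(X)$. Here $|\varepsilon|\le2\sigma$ and $\operatorname{var}(Y\mid X)\le\sigma^2$, so $P_m\in\mathcal P$ when $m\in\mathcal F$. Moreover,
$$P_m(Y=y\mid R)=\tfrac12\{1+y\,\bar m(R)/\sigma^2\},\qquad y=\pm\sigma.\tag{2.5}$$
The following analogue of (2.4) is proved in the Appendix.

**Lemma 1.** *There is a prior $\Pi$ on $\{m\in\mathcal F:|m|\le\sigma\}$, independent of $n$ and $t$, with the following property. Let $g$ be smooth and supported in the unit ball about $t$. Suppose that $g$, its derivatives up to order $p+2d+2$, and $nE\bar g(R)^2$ are bounded by $C$. Then every radial estimator of $m(t)$ satisfies*
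$$\int E_{P_m}\{\hat m-m(t)\}^2\,\Pi(dm)\ge c\,g(t)^2,$$
*where $c>0$ depends only on $C$ and the model.*

## 3. Radial regression estimators on convex polygons

Cutting and normalizing goes back to Gasser and Müller (1979). Rice (1984) removed the remaining boundary bias by combining two bandwidths, and Jones (1993) developed a general family of jackknife corrections. Berry and Sauer (2017) extrapolated cut-and-normalized Gaussian kernels on manifolds with smooth boundary. For methods on irregular domains that use direction, see Müller and Stadtmüller (1999) and Bertin and Klutchnikoff (2026).

The closest work is that of Cattaneo, Titiunik and Yu (2026). They showed that polynomial regression on distance can have bias of order $h$ near a kink in a planar boundary, whatever its degree. They also proved a lower bound of order $n^{-1/4}$ for the supremum error of distance-based estimators along the boundary, over a class of distributions whose supports have rectifiable boundaries. The recognition that corners obstruct distance-based smoothing is theirs.

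Here the domain and design law are fixed and known, so an estimator can be fitted to the corner, and error is measured at one point. This turns out to matter at convex planar corners. Our reduction to a hardest one-parameter family follows Donoho and Liu (1991).

Let $\rho(\nu)$ be the minimax mean square error for estimating $\theta\in[-\nu,\nu]$ from one $N(\theta,1)$ observation. Put
$$\rho^*=\sup_{\nu>0}\frac{\rho(\nu)}{\nu},\qquad 
\Gamma(\alpha)=\Big(\frac2\alpha\Big)^{1/2}\frac{\sin^2\alpha}{\sin\alpha-\alpha\cos\alpha}.$$

**Theorem 1.** *Let $\Omega$ be a convex polygon with smallest interior angle $2\alpha_0$. Then $\mathrm{mse}_n$ and $\mathrm{mse}_n^{\rm lin}$ have exact order $(n\log n)^{-1/2}$. There is a $B_0=B_0(\Omega,p,L,\sigma)$ such that, for $B\ge B_0$,*
$$\mathrm{mse}_n^{\rm lin}\sim\tfrac12\,\Gamma(\alpha_0)L\sigma\Big\{\frac{p+1}{(p-1)\,n\log n}\Big\}^{1/2},\qquad
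\mathrm{mse}_n\sim2\rho^*\,\mathrm{mse}_n^{\rm lin}.$$

The proof occupies the rest of this section. The derivative of $(\sin\alpha-\alpha\cos\alpha)/\sin^2\alpha$ is
$$\{\alpha(1+\cos^2\alpha)-2\sin\alpha\cos\alpha\}/\sin^3\alpha>0,$$
so $\Gamma$ decreases on $(0,\pi/2)$. It therefore suffices to obtain the constant $\Gamma(\alpha)$ near a vertex of angle $2\alpha$, and a negligible risk elsewhere.

### 3.1. Cut and normalize at a corner

Choose $r_0\le\min\{1/4,\sigma/(2L)\}$ so that $\Omega$ agrees with a wedge within distance $2r_0$ of each vertex. Take coordinates in which the wedge is $\{|\arg x|\le\alpha\}$. The signed distances from $t$ to the lines of its two sides are
$$a=t_1\sin\alpha-t_2\cos\alpha,\qquad b=t_1\sin\alpha+t_2\cos\alpha .$$

For $|t|<r\le r_0$, the circle $|z|=r$ surrounds the vertex. It meets $\Omega$ in the arc
$$-\alpha-v\le\arg z\le\alpha+u,\qquad u=\arcsin(a/r),\quad v=\arcsin(b/r).$$
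With $S(x)=\sin x/x$, integration over this arc gives
$$f(r)=r(2\alpha+u+v),\qquad 
\bar z_1+i\bar z_2=r\,e^{i(u-v)/2}\,S\Big(\alpha+\frac{u+v}2\Big).\tag{3.1}$$
These formulas hold for every $\alpha\in(0,\pi)$.

Now let $\alpha<\pi/2$, and write $S,S',S''$ for the values at $\alpha$. For $C_0|t|\le r\le r_0$, with $C_0$ a large constant,
$$\bar z_1=Sr+A_1+\frac{D_1}r+O\Big(\frac{|t|^3}{r^2}\Big),\qquad
\bar z_2=A+\frac Dr+O\Big(\frac{|t|^3}{r^2}\Big),\tag{3.2}$$
where
$$A=\frac{S(a-b)}2,\quad D=\frac{S'(a^2-b^2)}4,\quad A_1=\frac{S'(a+b)}2,\quad D_1=\frac{S''(a+b)^2-S(a-b)^2}8.$$
Convexity gives $a,b\ge0$. Therefore
$$A^2\le S^2|D|/|S'|,\qquad\text{with equality if }b=0.\tag{3.3}$$

Let $\delta_n=n^{-1/4}\log n$, suppose that $|t|\le\delta_n$, and write $\nabla m(t)=(\mu,\lambda)$. For $C_0\delta_n\le r\le r_0$ we have
$$\bar m(r)=\frac{c_{-1}}r+\sum_{j=0}^{p-1}c_jr^j+O\Big(\frac{\delta_n^3}{r^2}+r^p\Big),\tag{3.4}$$
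with bounded coefficients satisfying
$$c_{-1}=\mu D_1+\lambda D,\qquad c_0=m(t)+\mu A_1+\lambda A+O(\delta_n^2),\qquad c_1=\mu S+O(\delta_n).\tag{3.5}$$

To see this, expand $m$ about $t$ through degree $p-1$. The linear term is covered by (3.2). A term of degree $k\ge2$ has arc mean $r^kF(a/r,b/r)$, with $F$ smooth near zero. Expanding $F$ through degree $k$ contributes $O(\delta_n^{k-j})$ to $c_j$ for $0\le j\le k$. The remainder is $O(\delta_n^{k+1}/r)=O(\delta_n^3/r^2)$.

The obstacle is visible in (3.5). The slope $\lambda$ across the bisector produces a bias $\lambda A$ that does not change with the bandwidth. To remove it, one must recover $\lambda$ from the coefficient of $1/r$.

### 3.2. Generalized jackknife

Put
$$h_1=n^{-1/4}\log^3n,\qquad h_2=n^{-1/(2p+2)},\qquad \Lambda=\log\frac{h_2}{h_1}\sim\frac{p-1}{4(p+1)}\log n,$$
and
$$\tau=\frac{\sigma}{(2\alpha n\Lambda)^{1/2}},\qquad
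G_n=\frac{L\tau S^2}{|S'|}\sim\Gamma(\alpha)L\sigma\Big\{\frac{p+1}{(p-1)n\log n}\Big\}^{1/2}.$$

If $t$ is farther than $\delta_n$ from every vertex, a disc of radius $c\delta_n$ about $t$ meets at most one side. By (2.3) the risk there is $O(n^{-1/2}\log^{-2}n)=o(\tau)$. So let $|t|\le\delta_n$. We write $O_2$ and $o_2$ for orders in root mean square.

*Pilot estimates.* Let $n_0=\lceil n/\log n\rceil$ and $h=n^{-1/6}$. Choose bounded functions $\psi_0,\psi_1$ supported on $[1,2]$ with $\int\psi_j(x)x^k\,dx=\mathbf 1\{j=k\}$ for $j,k\in\{0,1\}$. Set
$$\hat c_j=\frac1{n_0h^{j+1}}\sum_{i\le n_0}\frac{\psi_j(R_i/h)Y_i}{f(R_i)},\qquad \hat\mu=\hat c_1/S,\qquad U=\hat c_0-A_1\hat\mu .$$
By (2.1) and (3.4), $h^j(\hat c_j-c_j)$ has mean $O(\delta_n^2/h+h^2)$ and variance $O(1/(n_0h^2))$. Hence $\hat c_0=m(t)+o_2(1)$, and
$$\hat\mu=\mu+O_2(n^{-1/6}\log^2n),\qquad U=m(t)+\lambda A+O_2(n^{-1/3}\log^2n).\tag{3.6}$$
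The last error has mean square $o(\tau)$.

*The coefficient of $1/r$.* Let $\psi$ equal one on $[0,1]$ and zero on $(2,\infty)$. On $(1,2]$ let it be a polynomial, chosen so that $\int_0^2\psi(x)x^j\,dx=0$ for $0\le j<p$. Combine two widely separated bandwidths by setting
$$K(r)=\{\psi(r/h_2)-\psi(r/h_1)\}/\Lambda .$$
This kernel is $O(1/\Lambda)$, is supported on $[h_1,2h_2]$, and equals $1/\Lambda$ on $(2h_1,h_2]$. It satisfies
$$\int Kr^j\,dr=0\quad(0\le j<p),\qquad\int \frac Kr\,dr=1,\qquad\int \frac{K^2}f\,dr\sim\frac1{2\alpha\Lambda}.\tag{3.7}$$
The second identity is Frullani's integral. With $n_1=n-n_0$, define
$$\hat V_i=\frac{K(R_i)(Y_i-\hat c_0)}{f(R_i)},\qquad Z=\frac1{n_1}\sum_{i>n_0}\hat V_i-D_1\hat\mu .$$

Let $V_i$ be $\hat V_i$ with $m(t)$ in place of $\hat c_0$. From (3.4), (3.7) and the moment assumptions,
$$EV_i-c_{-1}=O\Big(\frac{\delta_n^3/h_1+h_2^{p+1}}{\Lambda}\Big)=O\Big(\frac{n^{-1/2}}{\log n}\Big)=o(\tau),$$
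$$EV_i^2\le\{1+o(1)\}n\tau^2,\qquad EV_i^4=O(\Lambda^{-4}h_1^{-2})=o(n^3\tau^4).\tag{3.8}$$

The average of $\hat V_i-V_i$ is the product of two independent factors. One is $m(t)-\hat c_0=o_2(1)$. The other is the average of $K(R_i)/f(R_i)$, which is $O_2(\tau)$ by (3.7). Also $D_1(\hat\mu-\mu)=o_2(\tau)$, because $D_1=O(\delta_n^2)$. Thus
$$\frac Z\tau=\frac{\lambda D}\tau+W+o_2(1),\qquad W=\frac1{n_1\tau}\sum_{i>n_0}(V_i-EV_i),\tag{3.9}$$
where $\operatorname{var}W\le1+o(1)$.

*The linear estimator.* Put $\nu_n=L|D|/\tau$ and
$$\hat\lambda=\frac{L^2D}{\tau^2+L^2D^2}\,Z,\qquad \hat m=U-A\hat\lambda .$$
This is a linear radial estimator. By (3.9),
$$E(\hat\lambda-\lambda)^2\le\{1+o(1)\}L^2/(1+\nu_n^2).$$
By (3.3), $A^2L^2\le G_n\nu_n$. Together with (3.6), these give
$$E\{\hat m-m(t)\}^2\le G_n\Big\{\frac{\nu_n}{1+\nu_n^2}+o(1)\Big\}\le G_n\{\tfrac12+o(1)\}.\tag{3.10}$$

*The nonlinear estimator.* It suffices to treat a sequence of points $t$ near one vertex along which $\nu_n\to\nu\in[0,\infty]$. If $\nu$ is $0$ or $\infty$, (3.10) gives risk $o(G_n)$. Otherwise, let $T$ be the minimax rule for a normal mean in $[-\nu,\nu]$. It is the posterior mean under a least favourable prior on that interval, so it is bounded and continuous.

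Let $\hat s^2=(n_1\tau)^{-2}\sum_{i>n_0}\hat V_i^2$. Replacing $\hat V_i$ by $V_i$ changes $\hat s$ by at most $|\hat c_0-m(t)|O_P(1)$. Since $(EV_i)^2=o(n\tau^2)$, (3.8) and Chebyshev's inequality show that $\hat s^2-\operatorname{var}W\to0$ in probability.

Take an independent standard normal variable $\xi$ and put
$$Z^*=Z/\tau+(1-\hat s^2)_+^{1/2}\xi .$$
Along any sequence of laws in $\mathcal P$, pass to a subsequence on which $\operatorname{var}W$ converges and $\lambda D/\tau\to\theta\in[-\nu,\nu]$. By (3.8), (3.9) and Lyapunov's theorem, $Z^*$ converges in law to $N(\theta,1)$.

Consequently $\hat\lambda=(\tau/D)T(Z^*)$ has maximum mean square error at most $L^2\rho(\nu)/\nu^2+o(1)$. The risk of $U-A\hat\lambda$ is then at most $G_n\{\rho(\nu)/\nu+o(1)\}$. Averaging over $\xi$ removes the randomization without increasing the risk. This proves both upper bounds, for every $B>0$.

### 3.3. The lower bound

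Choose a smooth function $\omega$ on $[0,\infty)$ that equals one near zero, is supported in $[0,r_0)$, has integral zero and satisfies $|\omega|\le1$. Define $\chi(r)=r^{-1}\int_0^r\omega$. Then $\chi=1$ near zero, $\chi=0$ beyond $r_0$, and $|\chi|\le1$. In polar coordinates $(r,\vartheta)$,
$$|\nabla\{z_2\chi(|z|)\}|^2=\omega^2\sin^2\vartheta+\chi^2\cos^2\vartheta\le1 .$$
Let $C_\chi$ bound $z_2\chi(|z|)$ and its derivatives up to order $p$, and put $B_0=LC_\chi$. Fix $0<L'<\min(L,B/C_\chi)$ and $\nu>0$.

Choose $t$ on the side $b=0$ so that $L'|D|=\nu\tau$. Then $|t|\asymp a\asymp(n\log n)^{-1/4}$, and (3.3) gives
$$A^2L'^2=(L'/L)G_n\nu.\tag{3.11}$$

Put $\gamma(r)=\bar z_2(r)-A$. By (3.1), $\gamma(r)/a$ is an analytic function of $a/r$ that vanishes at zero. Hence $\gamma^{(k)}(r)=O(a^2/r^{k+1})$ for $C_0|t|\le r\le r_0$. Let $\eta$ be smooth and nondecreasing, with $\eta=0$ on $[0,1]$ and $\eta=1$ on $[2,\infty)$. Define
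$$g(t+z)=\chi(r)\{z_2-A-\eta(r/h_2)\gamma(r)\},\qquad r=|z|.$$

Since $A\to0$ and $a^2/h_2^{p+1}\to0$, this function differs from $z_2\chi(|z|)$ by $o(1)$ in $C^p$. For large $n$ and all $|\lambda|\le L'$, we therefore have $\lambda g\in\mathcal F$ and $|\lambda g|\le\sigma$.

By construction, $g(t)=-A$ and $\sup|\bar g|=O(a)$. Also $\bar g=\gamma$ on $(0,h_2]$ and $\bar g=0$ beyond $2h_2$. The ranges $r\le C_0|t|$ and $h_2\le r\le2h_2$ each contribute $O(a^4)$ to $\int\bar g^2f$. Applying (3.1) and (3.2) between them gives
$$E\bar g(R)^2=2\alpha D^2\log(h_2/a)+O(a^4).$$
Since $\log(h_2/a)\sim\Lambda$, it follows that
$$nL'^2E\bar g(R)^2/\sigma^2\to\nu^2.\tag{3.12}$$

Under $P_{L'g}$ we have $\operatorname{var}(Y\mid R)=\sigma^2-o(1)$, uniformly in $R$. Take $\nu=1$. Then (2.4), (3.11) and (3.12) show that every linear radial estimator has risk at least $(L'/L)G_n\{\frac12-o(1)\}$.

For arbitrary radial estimators, put $\theta=\lambda\nu/L'$. By (2.5), the likelihood ratio of the radial data under $P_{\lambda g}$ relative to $P_0$ is
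$$\prod_i(1+\theta\zeta_i),\qquad \zeta_i=\frac{L'Y_i\bar g(R_i)}{\nu\sigma^2}.$$
Under $P_0$ the $\zeta_i$ are independent, centred and uniformly $o(1)$, and $nE\zeta_i^2\to1$. The log likelihood ratio is therefore $\theta\Delta_n-\theta^2/2+o_P(1)$, with $\Delta_n$ asymptotically standard normal.

The Hájek–Le Cam asymptotic minimax theorem (Le Cam, 1986, Chapter 7) states that, under this expansion, the lower limit of the minimax mean square error for $|\theta|\le\nu$ is at least $\rho(\nu)$. Our target is $\lambda g(t)=-AL'\theta/\nu$. By (3.11), its minimax risk is at least
$$(L'/L)\,G_n\{\rho(\nu)/\nu-o(1)\}.$$

This establishes the order for every $B>0$. When $B\ge B_0$, let $L'\uparrow L$ and take the supremum over $\nu$. Theorem 1 follows. ∎

## 4. Reflex corners and cubes

The logarithmic gain in Theorem 1 came from the term $D/r$. At other corners this term can be made to vanish.

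**Theorem 2.** *Let $\Omega$ be a nonconvex simple polygon ($d=2$), or the cube $[0,1]^d$ with $d\ge3$. For every $p\ge2$ and $B>0$, both $\mathrm{mse}_n$ and $\mathrm{mse}_n^{\rm lin}$ have exact order $n^{-2/(d+2)}$.*

**Theorem 3.** *Let $\Omega=[0,1]^d$ with $d\ge3$, and let $p\ge2$ and $B>0$. There is a $c>0$ such that, for large $n$, every jointly measurable estimator $\hat m(\cdot)$ that is radial at each $t$ satisfies*
$$\sup_{\mathcal P}E\int_\Omega(\hat m-m)^2\ge c\begin{cases}n^{-6/7},&d=3,\\ (n\log n)^{-3/4},&d=4,\\ n^{-\min(3/4,\ 1/2+2/d)},&d\ge5.\end{cases}$$

The upper bounds in Theorem 2 are given by (2.2). For the lower bounds we construct functions to use in Lemma 1. Throughout, $\chi$ is a fixed smooth cutoff that equals one near zero and vanishes beyond $r_0$. For the cube we take $r_0=1/4$.

### 4.1. A reflex corner

Take a vertex with $\alpha>\pi/2$, and let $t=(0,\delta)$ with $\delta=n^{-1/4}$. This point lies in $\Omega$, and $a=-b=\delta|\cos\alpha|$. Hence $v=-u$ in (3.1), and
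$$\bar z_2(r)=aS(\alpha)\qquad\text{for all }\delta<r\le r_0 .$$

Put $g(t+z)=\{z_2-aS(\alpha)\}\chi(|z|)$. Then $\bar g=0$ beyond $\delta$, and $|\bar g|\le2\delta$ elsewhere. Thus $nE\bar g(R)^2\le4\pi$, while $g(t)^2\asymp n^{-1/2}$. Lemma 1 proves Theorem 2 for polygons. ∎

### 4.2. A vertex of the cube

For $J\le d$ and $a\in[0,1]^J$, let $C_a=\{z\in\mathbb R^d:z_j\ge-a_j,\ j\le J\}$. For a polynomial $H$, let $\bar H(r)$ be its mean over $C_a\cap\{|z|=r\}$. Let $\tilde H(h)$ be its mean over $C_a$ under the weight $\exp\{-|z|^2/(2h^2)\}$. The next lemma, proved in the Appendix, reduces our task to a calculation with the Gaussian kernel.

**Lemma 2.** *Let $1\le \ell\le d-1$ be an integer. If $\tilde H(h)=O(h^{-\ell})$ as $h\to\infty$, then $|\bar H(r)|\le C(1+r)^{-\ell}$ for all $r>0$. The constant depends only on $d$, the degree of $H$ and a bound on its coefficients.*

Under the Gaussian weight the coordinates are independent. For $j\le J$ the mean of $z_j$ is $hM(a_j/h)$, where $M=\Phi'/\Phi$ and $\Phi$ is the standard normal distribution function. Write $M(x)=\sum_kM_kx^k$ near zero. The equation $M'=-xM-M^2$ gives
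$$M_0=\sqrt{\frac2\pi},\quad M_1=-\frac2\pi,\quad M_2=M_0\Big(\frac2\pi-\frac12\Big)>0,\quad M_3=\frac2\pi\Big(\frac23-\frac2\pi\Big)>0.\tag{4.1}$$

We now apply the jackknife principle across coordinates. Let $J\ge2$ and let $a_1,\dots,a_J$ be distinct. Solve the Vandermonde system
$$\sum_{j\le J}\beta_ja_j^k=\mathbf 1\{k=1\},\qquad k=0,\dots,J-1,$$
and put $H(z)=2/\pi+\sum_j\beta_jz_j$. Then
$$\tilde H(h)=\frac2\pi+\sum_kM_kh^{1-k}\sum_j\beta_ja_j^k=O(h^{1-J}).$$

Let $t_j=\delta a_j$ for $j\le J$, and let $t_j\in[1/4,3/4]$ for $j>J$. For small $\delta$, the set $\Omega-t$ agrees with $\delta C_a$ in the ball of radius $1/4$. The function $g(t+z)=\delta H(z/\delta)\chi(|z|)$ has derivatives bounded uniformly in $\delta$. By Lemma 2,
$$g(t)=\frac{2\delta}\pi,\qquad E\bar g(R)^2\le C\delta^2\int_0^{1/4}(1+r/\delta)^{2-2J}r^{d-1}\,dr.\tag{4.2}$$

Take $J=d$. For $d\ge3$ we have $2d-2>d$, so the bound in (4.2) is $O(\delta^{d+2})$. Lemma 1 with $\delta=n^{-1/(d+2)}$ completes the proof of Theorem 2. ∎

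### 4.3. Integrated error

The prior in Lemma 1 does not depend on $t$. We may therefore integrate its conclusion over $t$ to bound the maximum integrated risk from below.

Take $J=2$ and $a=(1,b)$, and consider
$$H(z)=\beta_0+\beta_1z_1+\beta_2z_2+z_1z_2-M_0^2z_3^2 .$$
Its Gaussian mean is
$$\tilde H(h)=\beta_0+\beta_1hM(1/h)+\beta_2hM(b/h)+h^2\{M(1/h)M(b/h)-M_0^2\}.$$
There is no term in $h^2$. The terms in $h$, $1$ and $h^{-1}$ vanish if
$$\begin{aligned}
\beta_1+\beta_2+M_1(1+b)&=0,\\
\beta_0+M_1(\beta_1+b\beta_2)+M_0M_2(1+b^2)+M_1^2b&=0,\\
M_2(\beta_1+b^2\beta_2)+M_0M_3(1+b^3)+M_1M_2b(1+b)&=0.
\end{aligned}$$

For $0\le b<1$ this system has a unique solution, continuous in $b$. At $b=0$, (4.1) gives
$$\beta_0=M_0(M_1M_3/M_2-M_2)<0 .$$
Hence, on some interval $0\le b\le b_0$, the coefficients are bounded and $|\beta_0|\ge c$. Lemma 2 applies with $\ell=2$.

Let $t=(\delta,\delta b,t_3,\dots,t_d)$ with $t_j\in[1/4,3/4]$ for $j\ge3$, and put $g(t+z)=\delta^2H(z/\delta)\chi(|z|)$. The derivatives of $g$ are uniformly bounded, $g(t)^2\ge c\delta^4$, and
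$$E\bar g(R)^2\le C\delta^4\int_0^{1/4}(1+r/\delta)^{-4}r^{d-1}\,dr\le C\begin{cases}\delta^7,&d=3,\\ \delta^8\log(1/\delta),&d=4,\\ \delta^8,&d\ge5.\end{cases}$$

In these three cases let $\delta_*$ be $n^{-1/7}$, $(n\log n)^{-1/8}$ and $n^{-1/8}$, respectively. Lemma 1 gives Bayes risk at least $c\delta_*^4$ whenever $\delta_*/2\le\delta\le\delta_*$ and $0\le b\le b_0$. These points $t$ fill a set of volume at least $c\delta_*^2$. The integrated risk is thus at least $c\delta_*^6$.

It remains to obtain the exponent $1/2+2/d$ for $d\ge5$. Use (4.2) with $J=\lceil d/2\rceil$. Since $2J-2<d$, the bound there is $O(\delta^{2J})$, and we take $\delta=n^{-1/(2J)}$. Let $a$ range over a fixed closed box of positive volume on which its coordinates are distinct. The Bayes risk is then at least $c\delta^2$ on a set of volume at least $c\delta^J$. The integrated risk is at least
$$c\delta^{J+2}=cn^{-1/2-1/J}\ge cn^{-1/2-2/d}.$$
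This proves Theorem 3. ∎

## 5. Efficiency comparison

If two risks are asymptotic to $C_1(n\log n)^{-1/2}$ and $C_2(n\log n)^{-1/2}$, the sample sizes needed for equal accuracy have limiting ratio $(C_1/C_2)^2$. For $B\ge B_0$, Theorem 1 therefore gives three comparisons.

First, the shape of a convex polygon of unit area matters only through its smallest angle. Table 1 gives some values.

**Table 1.** Corner constants and sample sizes relative to the square

| Smallest angle $2\alpha_0$ | $\Gamma(\alpha_0)$ | Relative sample size |
|---|---|---|
| 60° | 10.50 | 4.0 |
| 90° | 5.26 | 1 |
| 120° | 3.03 | 0.33 |
| 150° | 1.84 | 0.12 |

Second, smoothness enters the required sample size only through the factor $(p+1)/(p-1)$. Passing from two derivatives to any larger number saves less than a factor of three.

Third, nonlinear procedures gain little. Linear shrinkage gives $\rho(\nu)\le\nu^2/(1+\nu^2)$, and $\rho(1)\approx0.45$ (Casella and Strawderman, 1981). Hence $\rho(1)\le\rho^*\le1/2$. The efficiency $(2\rho^*)^2$ of the linear estimator of Section 3.2 among all radial estimators is at least about 80%.

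Relative to estimators that use direction, the worst-point efficiency of every radial estimator tends to zero on all the domains of Theorems 1 and 2. By Theorem 3, the integrated rate $n^{-2p/(2p+d)}$ is also out of reach on the cube when $d=3$ and $p\ge10$, or when $d\ge4$ and $p>3d/2$.

## 6. Conclusions

The jackknife of truncated symmetric kernels restores the interior rate on an interval. In the model studied here, its radial extension can improve on the worst-point mean square error (2.2) by a factor of order $\sqrt{\log n}$ on a convex polygon, and no more. On a nonconvex polygon or a cube of dimension at least three, it cannot improve the order at all. Additional kernels, and bandwidths chosen from the radial data, do not change these conclusions.

The restriction to Euclidean distance is essential. For example, products of univariate boundary kernels work on a cube. The design was taken to be random because, on a lattice, the distance to a generic point identifies the design point.

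The lower bounds for nonlinear estimators use errors whose law depends on location. Those for linear estimators in Theorems 1 and 2 also hold for any fixed law of independent errors with variance $\sigma^2$, since (2.4) then applies with $s=\sigma$ to small or admissible multiples of the same functions $g$.

Theorem 1 rests on logarithmic approximations, so its constants may be a poor guide in small samples. We do not claim that the exponents in Theorem 3 are sharp.

## Appendix

**(1) Proof of Lemma 1.** Take a cube whose interior contains all points within distance one of $\Omega$. Let $e_j$, $j\in\mathbb Z^d$, be its real trigonometric basis, extended periodically. Put $w_j=c_1(1+|j|)^{-p-d-1}$. Let $\Pi$ be the law of $m=\sum_jw_j\xi_je_j$, where the $\xi_j$ are independent and uniform on $[-1,1]$. For small $c_1$, every such $m$ belongs to $\mathcal F$ and satisfies $|m|\le\sigma/4$.

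After multiplying $g$ by a constant, we may assume that the bound $C$ in the lemma is as small as we please. In particular, let $|g|\le\sigma/4$. Integration by parts bounds the Fourier coefficients $g_j$ by a fixed multiple of $C(1+|j|)^{-p-2d-2}$. The total variation distance between the laws of $m$ and $m+g$ is therefore at most
$$\sum_j|g_j|/(2w_j)\le1/4 .$$

By (2.5), the Kullback–Leibler divergence between the laws of the radial data under $P_{m+g}$ and $P_m$ is at most a fixed multiple of $nE\bar g(R)^2$. By Pinsker's inequality, their total variation distance is also at most $1/4$.

Let $Q$ be the joint law of $(m,\text{data})$ when $m\sim\Pi$ and the radial data come from $P_m$. Let $Q'$ be the law of $(m+g,\text{data})$ under the same sampling. Compare each with the law of $(m+g,\text{data})$ when the data come from $P_{m+g}$. The two bounds above show that $Q$ and $Q'$ are within $1/2$ in total variation.

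Let $\mathcal E$ be the event $|\hat m-m(t)|<|g(t)|/2$. An estimate cannot be this close to both $m(t)$ and $m(t)+g(t)$, so $Q(\mathcal E)+Q'(\mathcal E)\le1$. Hence $Q(\mathcal E)\le3/4$, and the Bayes risk is at least $g(t)^2/16$. ∎

**(2) Proof of Lemma 2.** For a monomial $\psi$, let $F(y)$ be its integral over the part of the unit sphere on which $u_j\ge-y_j$ for $j\le J$. We first show that $F$ is smooth near $y=0$.

Near any point of the sphere, the coordinates that vanish at that point form part of a chart. For small $y$, each constraint on another coordinate either always holds or always fails there. A partition of unity thus expresses $F$ as a finite sum of integrals of smooth, compactly supported functions over products of lines and half-lines $[-y_j,\infty)$. Each such integral is smooth in $y$.

Let $H$ have degree $k$, and let $N(r)$ be its surface integral over $C_a\cap\{|z|=r\}$. A monomial of degree $i$ contributes $r^{d-1+i}F(a/r)$. Taylor's theorem gives
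$$N(r)=\sum_{j=d-\ell}^{d-1+k}N_jr^j+O\{(1+r)^{d-1-\ell}\}$$
for large $r$. The same bound holds trivially for bounded $r$, and its constant has the uniformity stated in the lemma.

Since $d-1-\ell\ge0$, integration yields
$$\int_0^\infty N(r)e^{-r^2/(2h^2)}\,dr=\sum_{j=d-\ell}^{d-1+k}N_jh^{j+1}\int_0^\infty x^je^{-x^2/2}\,dx+O(h^{d-\ell}).$$
The left side is $\tilde H(h)\,O(h^d)=O(h^{d-\ell})$, so every $N_j$ is zero.

The surface area of $C_a\cap\{|z|=r\}$ is at least $cr^{d-1}$. Dividing by it proves the lemma for $r\ge1$. For $r<1$, it suffices to bound $H$ on the unit ball. ∎
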